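\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{url}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\Span}{span}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{assum}{Assumption}[section]

\title{Worst-Case Datasets with Repeated Observations:\\
A Short Proof of the Lower Complexity Bound\\
for Binary Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ouyang and Squires proved that, in high dimension, every deterministic
first-order method needs $\Omega(1/\sqrt{\varepsilon})$ oracle inquiries to
solve binary logistic regression to accuracy $\varepsilon$. We give a short,
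self-contained proof. In our dataset each nonzero feature vector is observed
three times, twice with label $+1$ and once with label $-1$. The loss then
splits into terms that are minimized simultaneously, in closed form, and the
lower bound follows by counting the feature vectors orthogonal to the last
iterate. We recover the bounds on both the objective value and the distance to
the minimizer, for datasets of the same size, with the constant $3/32$ improved
to $5/32$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

We begin with notation. Logarithms are natural, and $\|\cdot\|$ stands for the
Euclidean norm on vectors and the induced norm on matrices. A \emph{completion}
of an orthonormal list in $\R^n$ is an ordered orthonormal basis that begins
with that list. We write
\[
  S(m):=1^2+\cdots+m^2=\tfrac16\,m(m+1)(2m+1).
\]

This paper addresses two questions about the lower complexity bound of
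\citet{ouyang2019some}:
\begin{itemize}
  \itshape
  \item Is there a worst-case dataset whose minimizer and solution errors can
  be read off directly?
  \item Can it be fitted to an arbitrary deterministic first-order method in a
  single pass?
\end{itemize}
Both answers are positive. We first recall the problem and the class of methods.

A dataset is a list of $N$ observations $(a,\beta)\in\R^n\times\{-1,1\}$. The
feature vectors $a$ are the rows of the data matrix $A\in\R^{N\times n}$, and
the labels $\beta$ form the response vector $b\in\{-1,1\}^N$. Let
\[
  h(s):=2\log\bigl(2\cosh(s/2)\bigr)=\log(2+e^s+e^{-s}),
  \qquad\text{so that}\qquad
  h'(s)=\frac{e^s-1}{e^s+1}.
\]
The function $h$ is strictly convex, $h'(0)=0$, and
$h(s)-\beta s=2\log(1+e^{-\beta s})$ for $\beta=\pm1$. The logistic losses with
and without an intercept $y$ are
\begin{equation}
  \label{eq:loss}
  \Phi(x,y):=\sum_{(a,\beta)}\bigl[h(a^\top x+y)-\beta(a^\top x+y)\bigr]
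  \qquad\text{and}\qquad
  l(x):=\Phi(x,0),
\end{equation}
where the sum runs over the observations. As in \citet{ouyang2019some}, the task
is to solve $l^*:=\min_x l(x)$, and the datasets will have optimal intercept
$0$.

A \emph{deterministic first-order method} $\cM$ learns about $l$ only from the
oracle $\cO(x):=(l(x),\nabla l(x))$. Its iterates are
\begin{equation}
  \label{eq:method}
  x_0=0,\qquad x_{t+1}=\cI_t\bigl(\cO(x_0),\ldots,\cO(x_t)\bigr)\quad(t\ge0),
\end{equation}
where the maps $\cI_t$ are arbitrary but fixed. After $T$ inquiries it returns
$x_T$. This is the model of \citet{ouyang2019some}, including the convention
$x_0=0$.

\subsection{Related Work}
\label{sec:related}

Since $h''\le1/2$, the gradient of $l$ is Lipschitz with constant $\|A\|^2/2$.
If $l$ has a minimizer $z^*$, the accelerated gradient method therefore achieves
$l(x_T)-l^*=O(\|A\|^2\|x_0-z^*\|^2/T^2)$ \citep{nesterov2004introductory}. The
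following works on lower bounds are the closest to ours.

\begin{itemize}
  \item For smooth convex optimization, the resisting oracle and the use of
  orthogonal invariance go back to \citet{nemirovski1983problem} and
  \citet{nemirovski1992information}.
  \item For methods that stay in the span of past gradients,
  \citet[Section~2.1.2]{nesterov2004introductory} uses a quadratic built from
  differences of consecutive coordinates. The coordinates of its minimizer form
  an arithmetic progression.
  \item For general deterministic methods, \citet{woodworth2016tight} and
  \citet{carmon2017lower} select orthonormal directions while the method runs.
  \citet{ouyang2021lower}, following Nemirovski, spend two dimensions on each
  inquiry and rotate the instance repeatedly. An argument in terms of
  orthonormal completions, like the one below, appears in
  \citet[Appendix~F.2]{bai2026tight}.
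  \item For logistic regression, the matching lower bound is due to
  \citet{ouyang2019some}; see also \citet{squires2020thesis}. We know of no
  other proof of it. The bounds of \citet{zhang2025minimax} concern a different
  task, finding a separator for separable data, where the loss has no minimizer.
\end{itemize}

Two remarks on credit are in order. First, the idea of taking Nesterov's
consecutive differences as feature vectors belongs to Ouyang and Squires, and
our Proposition~\ref{pro:basis} is a form of the classical resisting oracle.
Second, it is a textbook fact that a saturated logistic model fits the observed
label frequencies exactly \citep{mccullagh1989generalized}. Our contribution is
to build the worst-case dataset on this fact, which removes nearly all of the
computation from the proof.

\subsection{Motivation and Main Results}

The main theorem of \citet[Theorem~3.3]{ouyang2019some} says that, for every
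$\cM$ and $T$, there is a dataset with $n=4T+2$ and $N=16T+8$ on which
\begin{equation}
  \label{eq:OS}
  l(x_T)-l^*>\frac{3\|A\|^2\|x_0-z^*\|^2}{32(4T+3)(8T+5)}
  \qquad\text{and}\qquad
  \|x_T-z^*\|^2>\frac18\|x_0-z^*\|^2,
\end{equation}
where $z^*$ is the minimizer of $l$.\footnote{Numbering refers to the arXiv
version. The first inequality is misprinted there with ``$\le$''; the argument
given is for the lower bound.} Their dataset contains each feature vector at two
different scales, so its minimizer involves a constant that is defined only
implicitly. They identify the problem restricted to a subspace with a smaller
instance, compare the two optimal values, enclose the implicit constant in an
interval, and evaluate the resulting estimate numerically. To reach all
deterministic methods, they rotate the data after each inquiry and check that
the earlier oracle answers are preserved.

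We keep a single scale and vary the labels instead. A feature vector labeled
$+1,+1,-1$ is fitted best by the log-odds $\log2$, and linearly independent
feature vectors can all be fitted at once. Hence every such vector that is
orthogonal to $x_T$ adds the same explicit amount to the error, and no other
term can compensate. No restricted problem, implicit constant or numerical
evaluation is needed. The dataset is also written in an unspecified orthonormal
basis whose vectors are each chosen once, so that nothing has to be rotated. The
result is \eqref{eq:OS} with $5$ in place of $3$.

Section~\ref{sec:span} describes the dataset, proves two lemmas about it, and
deduces the bound under a linear span assumption. Section~\ref{sec:general}
treats all deterministic first-order methods. The proof of \eqref{eq:OS}
consists of Lemma~\ref{lem:error}, Lemma~\ref{lem:oracle} and
Proposition~\ref{pro:basis}, and uses no cited result.

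\section{A Worst-Case Dataset for Linear Span Methods}
\label{sec:span}

One dataset is hard for all methods that obey the following restriction.

\begin{assum}
  \label{assum:span}
  For every $t\ge1$, the iterate $x_t$ is a linear combination of
  $\nabla l(x_0),\ldots,\nabla l(x_{t-1})$.
\end{assum}

The assumption is used only in Theorem~\ref{thm:span}. The two lemmas of this
section concern the dataset alone.

\subsection{A Class of Datasets with Repeated Observations}

Let $n\ge2$ be even and let $u_1,\ldots,u_n$ be an orthonormal basis of $\R^n$.
Put $u_{n+1}:=0$ and
\[
  a_i:=u_i-u_{i+1},\qquad \cK_j:=\Span\{u_1,\ldots,u_j\},\qquad \cK_0:=\{0\}.
\]
The vectors $a_1,\ldots,a_n$ form a basis, because $a_i+\cdots+a_n=u_i$.
Moreover,
\begin{equation}
  \label{eq:orth}
  a_i^\top x=0\qquad\text{whenever $x\in\cK_j$ and $i>j$.}
\end{equation}
Our dataset consists of the $N=4n$ observations
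\begin{equation}
  \label{eq:data}
  (a_i,+1),\quad(a_i,+1),\quad(a_i,-1),\quad\bigl(0,(-1)^i\bigr),
  \qquad i=1,\ldots,n.
\end{equation}
The zero rows, whose labels sum to $0$, serve only to make the optimal intercept
unique. By \eqref{eq:loss},
\begin{equation}
  \label{eq:split}
  \Phi(x,y)=\sum_{i=1}^n\psi(a_i^\top x+y)+n\,h(y),
  \qquad\text{where }\psi(s):=3h(s)-s.
\end{equation}

\begin{lem}
  \label{lem:error}
  Let $c:=\log2$ and $z^*:=c\sum_{i=1}^n(n+1-i)u_i$. Then $(z^*,0)$ is the
  unique minimizer of $\Phi$, and hence $z^*$ is the unique minimizer of $l$.
  Every $x\in\cK_{n/2}$ satisfies
  \begin{equation}
    \label{eq:error}
    l(x)-l^*>\frac{5\|A\|^2\|z^*\|^2}{32(n+1)(2n+1)}
    \qquad\text{and}\qquad
    \|x-z^*\|^2>\frac18\|z^*\|^2.
  \end{equation}
\end{lem}

\begin{proof}
The functions $\psi$ and $h$ are strictly convex, with $\psi'(c)=h'(0)=0$. So
all terms of \eqref{eq:split} are minimal at once exactly when $y=0$ and
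$a_i^\top x=c$ for all $i$, that is, when $(x,y)=(z^*,0)$.

Let $x\in\cK_{n/2}$. In $l(x)-l^*=\sum_{i=1}^n[\psi(a_i^\top x)-\psi(c)]$ every
term is nonnegative, and by \eqref{eq:orth} the last $n/2$ terms equal
$\psi(0)-\psi(c)=3\log4-3\log\frac92+\log2=2\log\frac{32}{27}$. As
$\log r>1-1/r$ for $r>1$,
\[
  l(x)-l^*\ge n\log\frac{32}{27}>\frac{5n}{32}.
\]
On the other hand, $\|z^*\|^2=c^2S(n)$ with $c^2<1/2$, and for all $v\in\R^n$,
\[
  \|Av\|^2=3\sum_{i=1}^n(u_i^\top v-u_{i+1}^\top v)^2
  \le6\sum_{i=1}^n\bigl[(u_i^\top v)^2+(u_{i+1}^\top v)^2\bigr]\le12\|v\|^2.
\]
Thus $\|A\|^2\|z^*\|^2<6S(n)=n(n+1)(2n+1)$, and the first inequality follows.
For the second, the coordinates of $x$ along $u_{n/2+1},\ldots,u_n$ vanish, so
$\|x-z^*\|^2\ge c^2S(n/2)$, while $8S(n/2)=\frac16n(n+1)(2n+4)>S(n)$.
\end{proof}

\subsection{Lower Complexity Bound for Linear Span Methods}

It remains to keep $x_T$ inside $\cK_{n/2}$. The next lemma shows that an
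inquiry in $\cK_j$ reveals at most one further basis vector.

\begin{lem}
  \label{lem:oracle}
  If $0\le j<n$ and $x\in\cK_j$, then $\nabla l(x)\in\cK_{j+1}$, and $\cO(x)$ is
  the same for all completions of $u_1,\ldots,u_{j+1}$.
\end{lem}

\begin{proof}
Since $a_1+\cdots+a_n=u_1$, we have
$l(v)=3\sum_{i=1}^nh(a_i^\top v)-u_1^\top v+n\,h(0)$ for all $v\in\R^n$. By
\eqref{eq:orth} and $h'(0)=0$, the value and the gradient at $x$ are
\[
  l(x)=3\sum_{i=1}^jh(a_i^\top x)-u_1^\top x+(4n-3j)h(0),
  \qquad
  \nabla l(x)=3\sum_{i=1}^jh'(a_i^\top x)\,a_i-u_1.
\]
The only basis vectors in these expressions are $u_1,\ldots,u_{j+1}$.
\end{proof}

This already gives Theorem~2.5 of \citet{ouyang2019some}, with a better
constant.

\begin{thm}
  \label{thm:span}
  Let $T\ge1$, $n=2T$ and $N=8T$, and form the dataset \eqref{eq:data} from any
  orthonormal basis. Every deterministic first-order method that obeys
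  Assumption~\ref{assum:span} satisfies
  \[
    l(x_T)-l^*>\frac{5\|A\|^2\|x_0-z^*\|^2}{32(2T+1)(4T+1)}
    \qquad\text{and}\qquad
    \|x_T-z^*\|^2>\frac18\|x_0-z^*\|^2.
  \]
\end{thm}

\begin{proof}
Starting from $x_0=0$, Lemma~\ref{lem:oracle} and induction give $x_t\in\cK_t$
for $t\le T=n/2$. Apply Lemma~\ref{lem:error} to $x_T$.
\end{proof}

\section{Lower Complexity Bound for All Deterministic First-Order Methods}
\label{sec:general}

For a general method we choose the basis as the method runs, two vectors per
inquiry. The first fixes the answer of the oracle, and the second captures the
next iterate.

\begin{pro}
  \label{pro:basis}
  Let $\cM$ be a deterministic first-order method, let $n\ge2$ be even, and let
  $0\le t\le n/2$. There are orthonormal vectors $u_1,\ldots,u_{2t}\in\R^n$ and
  points $x_0,\ldots,x_t$ in their span such that, for every completion of
  $u_1,\ldots,u_{2t}$, the iterates of $\cM$ on the dataset \eqref{eq:data}
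  begin with $x_0,\ldots,x_t$.
\end{pro}

\begin{proof}
For $t=0$ take the empty list and $x_0=0$. Suppose that the claim holds for some
$t<n/2$, so that $2t+2\le n$. Let $u_{2t+1}$ be any unit vector orthogonal to
$\cK_{2t}$. By Lemma~\ref{lem:oracle} with $j=2t$, the answers
$\cO(x_0),\ldots,\cO(x_t)$ are the same for all completions of
$u_1,\ldots,u_{2t+1}$. By \eqref{eq:method}, so is the next iterate $x_{t+1}$.
Let $u_{2t+2}$ be the normalized component of $x_{t+1}$ orthogonal to
$\cK_{2t+1}$, or any unit vector orthogonal to $\cK_{2t+1}$ if that component is
zero. Then $x_{t+1}\in\cK_{2t+2}$. Every completion of $u_1,\ldots,u_{2t+2}$
also completes $u_1,\ldots,u_{2t+1}$, so the claim holds for $t+1$.
\end{proof}

\begin{thm}
  \label{thm:main}
  Let $\cM$ be a deterministic first-order method and let $T\ge0$ be an integer.
  For every positive even $n\ge4T$ and $N=4n$, there are $A\in\R^{N\times n}$
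  and $b\in\{-1,1\}^N$ such that $l$ has a unique minimizer $z^*$, the pair
  $(z^*,0)$ is the unique minimizer of $\Phi$, and the $T$-th iterate of $\cM$
  on $l$ satisfies
  \[
    l(x_T)-l^*>\frac{5\|A\|^2\|x_0-z^*\|^2}{32(n+1)(2n+1)}
    \qquad\text{and}\qquad
    \|x_T-z^*\|^2>\frac18\|x_0-z^*\|^2.
  \]
  In particular, $n=4T+2$ and $N=16T+8$ give \eqref{eq:OS} with $5$ in place of
  $3$.
\end{thm}

\begin{proof}
Apply Proposition~\ref{pro:basis} with $t=T$ and form the dataset
\eqref{eq:data} from any completion. Then $x_0=0$ and
$x_T\in\cK_{2T}\subseteq\cK_{n/2}$, so Lemma~\ref{lem:error} gives all the
assertions.
\end{proof}

\section{Concluding Remarks}

Repeating each feature vector with conflicting labels reduces the lower
complexity bound for logistic regression to two short lemmas and one induction.
We close with two variations, neither of which is needed for
Theorem~\ref{thm:main}.

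First, the scale of the data and the starting point are immaterial. Multiplying
all feature vectors by $\lambda>0$ multiplies $\|A\|$ by $\lambda$, divides
$z^*$ by $\lambda$, and leaves the argument intact. The numbers $\|A\|$,
$\|z^*\|$ and $l^*$ do not depend on the basis, so the method may know them in
advance. If $x_0\ne0$, start the induction in Proposition~\ref{pro:basis} from
$u_1=x_0/\|x_0\|$. It then gives $x_T\in\cK_{2T+1}$, which is $\cK_{n/2}$ for
$n=4T+2$. The inequalities \eqref{eq:error} hold with a relative slack that is
independent of $\lambda$ and of the basis, and $\|x_0-z^*\|/\|z^*\|\to1$ as
$\lambda\to0$, uniformly in the basis. Hence, for small $\lambda$, the theorem
with $n=4T+2$ holds for this $x_0$ as well.

Second, \citet{ouyang2019some} chose their data to have distinct rows, although
their theorem does not ask for this. The same counting argument provides
distinct rows, at the price of the simple value of $c$. Replace \eqref{eq:data}
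by
\[
  (2a_i,+1),\quad(-2a_i,-1),\quad(a_i,-1),\quad(-a_i,+1),\qquad i=1,\ldots,n,
\]
which up to the choice of basis is the member $\sigma=1$, $\zeta=1/2$ of their
family. Now $\Phi$ is even and strictly convex in $y$, so the optimal intercept
is $0$, and $l(x)=\sum_i\psi(a_i^\top x)$ with $\psi(s)=2h(2s)+2h(s)-2s$. This
is again an even function plus a linear one, so Lemma~\ref{lem:oracle} and
Proposition~\ref{pro:basis} hold with the same proofs. Since $\psi'(0)=-2$ and
$\psi'(\log\frac85)=\frac{156}{89}+\frac6{13}-2>0$, the minimizer $c$ of $\psi$
satisfies $0<c<\log\frac85<\frac12$. Furthermore,
\[
  \psi(0)-\psi(c)\ge\psi(0)-\psi\bigl(\log\tfrac32\bigr)
  =4\log\tfrac{72}{65}>\tfrac7{18}
  \qquad\text{and}\qquad
  \|A\|^2\le40.
\]
With these values, the proof of Lemma~\ref{lem:error} gives $l(x)-l^*>7n/36$ on
$\cK_{n/2}$ and $\|A\|^2\|z^*\|^2<10S(n)$. So Theorem~\ref{thm:main} holds for
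this dataset with $5/32$ replaced by $7/60$, which still exceeds $3/32$.

\end{document}
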